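\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Inertial DC Algorithm with Optimal Dimension-Free Complexity for DC Programs Whose Smooth Part Has a Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study DC programs $\min\{f+h-g\}$, where $h$ is a closed convex function with a computable proximal mapping, $g$ is a finite convex function, the Hessian of $f$ is bounded by $L$ and $M$-Lipschitz on the domain of $h$, and the initial optimality gap is at most $\Delta$. A point is $(\delta,\varepsilon)$-critical if the criticality condition, written with the $\varepsilon$-subdifferentials of $h$ and $g$, holds up to a residual $\delta$. For smooth problems under linear constraints, this is a KKT point with dual residual $\delta$ and complementarity gap $\varepsilon$. We prove that an inertial DC algorithm finds such a point in
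$O\big(\Delta\sqrt L\,(\delta^{-1}\varepsilon^{-1/2}+M^{1/4}\delta^{-7/4})\big)$
iterations whenever $\delta^2/L\le\varepsilon\le\Delta$ and $8M\delta\le L^2$. If, in addition, $M\varepsilon\le L\delta$ and $\varepsilon/\Delta$ is small, then no randomized first-order method can improve this order in high dimension, even for polynomials of degree at most three on a known box. Thus the exponent $7/4$ of unconstrained optimization extends to arbitrary convex constraints and nonsmooth DC terms. Unlike in the unconstrained case, further smoothness does not reduce it.
\end{abstract}

\section{Introduction}\label{Sect_1}

\textit{DC (Difference-of-Convex functions) programs} of the form
\begin{equation}\label{P}
\min\big\{F(x):=f(x)+h(x)-g(x)\mid x\in\R^n\big\},
\end{equation}
with $f$ smooth and $h,g$ convex, cover a large part of nonconvex optimization. They include smooth problems with convex constraints, regression models with convex or DC penalties (see~\cite{WCP}), and \textit{indefinite quadratic programs under linear constraints} (IQPs). The basic local method for them is the DC algorithm (DCA) of Pham Dinh and Le Thi~\cite{PL}.

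De Oliveira and Tcheou~\cite{OT} added a heavy-ball force to DCA, and You and Niu~\cite{YN} enlarged the admissible range of the inertial parameter. Cuong, Lim, Thieu, and Yen~\cite{CLTY} derived from this scheme two algorithms for IQPs, \textbf{InDCA1} and \textbf{InDCA2}, and analyzed them on unbounded polyhedra under a qualification condition. One of their reasons for using inertia is to make the computation faster, but their convergence theorems are qualitative. This leaves open whether inertia can reduce the worst-case number of iterations, and by how much.

For $h=g=0$ the answer is known. Gradient descent reaches $\|\nabla f(x)\|\le\delta$ in $O(\delta^{-2})$ steps. Inertial methods need $O(\delta^{-7/4})$ steps if the Hessian is Lipschitz~\cite{CDHS1,LL,MT}, and $O(\delta^{-5/3}\log\delta^{-1})$ steps if the third derivative is Lipschitz~\cite{CDHS1}. Improving on~\cite{CDHS2}, Zhou~\cite{Zhou} proved that both exponents are optimal for deterministic methods.

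For a general $h$, the standard accelerated methods guarantee only $O(\delta^{-2})$; see~\cite{GL}. The recent preprint~\cite{Barrier} exhibits a barrier of this order for deterministic methods on constrained problems, even under higher-order smoothness. Faster rates, for various optimality measures, have been obtained from particular descriptions of the constraints. We mention Ye's interior-point method for IQPs~\cite{Ye}, whose bound depends on the dimension, the Newton-CG methods for bound and conic constraints~\cite{HL,OW,XW}, and the framework~\cite{LUR} for inequality constraints. We know of no published extension of the exponent $7/4$ to a general convex set given by its projection mapping, or to~\eqref{P}.

The algorithmic pattern of~\cite{OT,CLTY} allows $\varepsilon$-subdifferentials in its subproblems. We allow them in the stopping criterion, and seek a point $x$ with
\[
d\big(0,\ \nabla f(x)+\partial_\varepsilon h(x)-\partial_\varepsilon g(x)\big)\le\delta .
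\]
For a smooth problem under linear constraints, this is the usual approximate KKT system with dual residual $\delta$ and complementarity gap $\varepsilon$. Suppose that the Hessian of $f$ is bounded by $L$ and $M$-Lipschitz on ${\rm dom}\,h$, and that the initial optimality gap is at most $\Delta$.

The paper has three aims. The first is to construct an inertial DC algorithm which, for $\delta^2/L\le\varepsilon\le\Delta$ and $8M\delta\le L^2$, stops within a constant multiple of
\begin{equation}\label{rate}
\mathcal N:=\Delta\sqrt L\left(\frac1{\delta\sqrt\varepsilon}+\frac{M^{1/4}}{\delta^{7/4}}\right)
\end{equation}
iterations. An iteration uses one gradient of $f$, one proximal mapping of $h$, and one value of $F$. No qualification condition is needed, the constraint set may be unbounded, and the dimension does not enter.

The second aim is to prove that the order~\eqref{rate} is optimal if, in addition, $M\varepsilon\le L\delta$ and $\varepsilon/\Delta$ is small. The lower bound holds for all randomized first-order methods, in sufficiently high dimension, on a box known to the method. Quadratic functions force the first term of~\eqref{rate}, and cubic polynomials force the second. For fixed positive $L,M,\Delta$ and small tolerances, this has the following consequences.
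\begin{itemize}
\item The unconstrained rate $\delta^{-7/4}$ is attainable for~\eqref{P} precisely when $\varepsilon$ is at least of order $\delta^{3/2}$. For $\varepsilon\le\delta^2/L$, even IQPs on a box need order $\delta^{-2}$ gradients.
\item For $\varepsilon=\delta$, the optimal exponent is $7/4$ already for cubic polynomials, whose third derivative is constant. So the exponent $5/3$ does not survive bound constraints.
\end{itemize}
The third aim is a comparison with \textbf{InDCA1} and \textbf{InDCA2}. An example shows that they need order $\delta^{-2}$ iterations for all admissible parameters.

Several ingredients come from earlier work. Restarting and averaging are used in~\cite{LL}. Undamped inertia and the two inequalities of Lemma~\ref{taylor} are used in~\cite{MT}. Steps on a contracted feasible set are familiar in convex optimization~\cite{AT,DN}. The new point in the upper bound is Lemma~\ref{average}: contraction, together with the gradient structure, permits one to average the \textit{multipliers} of a nonconvex problem without losing complementarity. The lower bound combines a chain in the manner of~\cite{CDHS2}, a rescaling related to that in~\cite{Zhou}, and masking by Gaussian noise as in~\cite{SER}. Its new feature is the use of sign constraints, which let a polynomial of low degree drive the chain.

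Section~\ref{Sect_2} contains the assumptions and two elementary lemmas. The algorithm and its basic estimates are given in Section~\ref{Sect_3}. The complexity theorems and the example are in Section~\ref{Sect_4}.

\section{Preliminaries and Auxiliary Results}\label{Sect_2}

We write $\ip{\cdot}{\cdot}$ for the Euclidean scalar product and $\|\cdot\|$ for both the Euclidean norm and the spectral norm. For a closed convex set $\Omega$, the symbols $P_\Omega$ and $\chi_\Omega$ stand for the metric projection and the indicator function. For a convex function $h$, a point $x\in{\rm dom}\,h$, and $\varepsilon\ge0$, the \textit{$\varepsilon$-subdifferential} is
\[
\partial_\varepsilon h(x)=\big\{\xi\in\R^n\mid h(x')\ge h(x)+\ip{\xi}{x'-x}-\varepsilon\ \ \forall x'\in\R^n\big\},
\]
and $\partial h(x)=\partial_0h(x)$. The \textit{epigraph} of $h$ is ${\rm epi}\,h=\{(x,t)\mid t\ge h(x)\}$.

\subsection{Approximate Critical Points}

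Problem~\eqref{P} is considered under the following assumptions, where $L>0$, $M\ge0$, and $\Delta>0$.
\begin{itemize}
\item[(A1)] The function $h:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous, and convex, and $g:\R^n\to\R$ is convex. We put $C={\rm dom}\,h$.
\item[(A2)] The function $f$ is twice continuously differentiable on an open set containing $C$, and
\[
\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|\qquad\forall x,y\in C.
\]
\item[(A3)] A point $u^0\in C$ with $F(u^0)-\inf_CF\le\Delta$ is given.
\end{itemize}
On $C$, the objective is the difference of the convex functions $h+L\|\cdot\|^2$ and $g-f+L\|\cdot\|^2$.

\begin{definition}\label{def}
A point $x\in C$ is a \textit{$(\delta,\varepsilon)$-critical point} of~\eqref{P} if there are $\xi\in\partial_\varepsilon h(x)$ and $\zeta\in\partial_\varepsilon g(x)$ with $\|\nabla f(x)+\xi-\zeta\|\le\delta$.
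\end{definition}

For $\delta=\varepsilon=0$ this is the usual notion of a critical point. Observe that $x$ is feasible and that $\nabla f$ is evaluated at $x$ itself.

\begin{lemma}\label{taylor} {\rm (cf.~\cite{MT})}
Let a function $\varphi$ satisfy {\rm (A2)}. For $x,y\in C$ one has
\begin{equation}\label{trap}
\Big|\varphi(y)-\varphi(x)-\tfrac12\ip{\nabla\varphi(x)+\nabla\varphi(y)}{y-x}\Big|\le\frac M{12}\|y-x\|^3 .
\end{equation}
If $\bar x$ is the arithmetic mean of $y^0,\dots,y^{T-1}\in C$, then
\begin{equation}\label{jensen}
\Big\|\nabla\varphi(\bar x)-\frac1T\sum_{k=0}^{T-1}\nabla\varphi(y^k)\Big\|\le\frac M2\max_k\|y^k-\bar x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $p(s)=\varphi(x+s(y-x))$. Integration by parts shows that the expression inside the absolute value in~\eqref{trap} equals $\int_0^1(\frac12-s)\big(p''(s)-p''(\frac12)\big)\,ds$. Since $p''$ is Lipschitz with constant $M\|y-x\|^3$, we get~\eqref{trap}. Next, the vectors $\nabla\varphi(y^k)-\nabla\varphi(\bar x)-\nabla^2\varphi(\bar x)(y^k-\bar x)$ have norms at most $\frac M2\|y^k-\bar x\|^2$. Taking their mean gives~\eqref{jensen}.
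\end{proof}

\subsection{Constrained Problems and IQPs}

\begin{lemma}\label{kkt}
Let $g=0$ and $h=\chi_C$, where $C$ is nonempty, closed, and convex.
\begin{itemize}
\item[{\rm (a)}] Every $(\delta,\varepsilon)$-critical point $x$ satisfies
\begin{equation}\label{test}
\ip{\nabla f(x)}{x-x'}\le\varepsilon+\delta\|x-x'\|\qquad\forall x'\in C .
\end{equation}
\item[{\rm (b)}] If $C=\{x\mid Ax\ge b\}$, then $x\in C$ is $(\delta,\varepsilon)$-critical if and only if there is $\lambda\ge0$ with
\[
\|\nabla f(x)-A^\top\lambda\|\le\delta,\qquad\lambda^\top(Ax-b)\le\varepsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Here $\partial_\varepsilon g(x)=\{0\}$, and $\xi\in\partial_\varepsilon h(x)$ means that $\sup_{x'\in C}\ip{\xi}{x'-x}\le\varepsilon$. Assertion~(a) follows from the Cauchy--Schwarz inequality. In case~(b), linear programming duality shows that this supremum equals $\min\{\lambda^\top(Ax-b)\mid\lambda\ge0,\ A^\top\lambda=-\xi\}$, where $\min\emptyset=+\infty$.
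\end{proof}

In particular, on a set of diameter $D$ the Frank--Wolfe gap $\max_{x'\in C}\ip{\nabla f(x)}{x-x'}$ of a $(\delta,\varepsilon)$-critical point is at most $\varepsilon+\delta D$.

An IQP corresponds to case~(b) with $f(x)=\frac12x^\top Qx+q^\top x$, so that $M=0$. Starting from $x^{-1}=x^0\in C$, the algorithm \textbf{InDCA1} of~\cite{CLTY} computes
\begin{equation}\label{in1}
x^{k+1}=P_C\Big(x^k+\frac\gamma\eta(x^k-x^{k-1})-\frac1\eta\nabla f(x^k)\Big),
\end{equation}
where $\eta>0$ and $0\le2\gamma<\eta-\lambda_{\max}(Q)$. The algorithm \textbf{InDCA2} computes
\begin{equation}\label{in2}
x^{k+1}=\mathop{\rm argmin}_{x\in C}\Big\{f(x)+\frac\eta2\|x-x^k\|^2-\gamma\ip{x^k-x^{k-1}}{x}\Big\},
\end{equation}
where $\eta>0$ and $0\le2\gamma<\eta+\lambda_{\min}(Q)$.

\section{A Contracted Inertial DC Algorithm}\label{Sect_3}

Throughout this section, (A1)--(A3) hold, $\delta,\varepsilon>0$, and $8M\delta\le L^2$.

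\subsection{Contracted Inertial DCA}

With the convention $1/0=+\infty$, put
\begin{equation}\label{param}
E=\min\Big\{\frac\varepsilon{40},\ \frac{\delta^{3/2}}{144\sqrt M}\Big\},\qquad
T=\Big\lceil\frac{3\sqrt{2LE}}\delta\Big\rceil,\qquad\theta=\frac1{2T},\qquad\eta=2L .
\end{equation}

\medskip
\textbf{CInDCA}

\noindent\rule{\textwidth}{0.4pt}

1:\ \ Set $u=u^0$

2:\ \ Choose $\zeta\in\partial g(u)$ and set $x^{-1}=x^0=u$

3:\ \ \textbf{for} $k=0,1,\dots,T-1$ \textbf{do}

4:\ \ \quad Set $d^k=\eta(x^k-x^{k-1})$ and $y^k=x^k+\frac12(x^k-x^{k-1})$, and compute
\begin{equation}\label{step}
\begin{aligned}
z^{k+1}&=\mathop{\rm argmin}_{z\in\R^n}\Big\{h(z)+\ip{\nabla f(y^k)-\zeta-d^k}{z}+\frac{\eta\theta}2\|z-x^k\|^2\Big\},\\
x^{k+1}&=(1-\theta)x^k+\theta z^{k+1}
\end{aligned}
\end{equation}

5:\ \ \quad\textbf{if} $F(x^{k+1})\le F(u)-E$ \textbf{then} set $u=x^{k+1}$ and go to line 2

6:\ \ \textbf{end for}

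7:\ \ Set $\bar x=\frac1T(y^0+\dots+y^{T-1})$

8:\ \ \textbf{if} $F(\bar x)\le F(u)-E$ \textbf{then} set $u=\bar x$ and go to line 2, \textbf{else} stop and return $\bar x$

\noindent\rule{\textwidth}{0.4pt}

\medskip
All the points computed lie in $C$. For $y^k$ with $k\ge1$, this follows from $\theta\le\frac12$ and
\begin{equation}\label{yfeas}
y^k=\big(1-\tfrac32\theta\big)x^{k-1}+\tfrac32\theta z^k .
\end{equation}
If $h=\chi_C$ and $g=0$, then~\eqref{step} reads
\[
x^{k+1}=P_{C_k}\Big(x^k+(x^k-x^{k-1})-\frac1\eta\nabla f(y^k)\Big),\qquad C_k:=(1-\theta)x^k+\theta C .
\]
This is~\eqref{in1} with three changes: $\gamma=\eta$, the gradient is taken half a step ahead, and the constraint set is contracted towards the current point.

\subsection{Estimates for One Stage}

An \textit{iteration} is one execution of line~4. A \textit{stage} begins at each execution of line~2, and it is \textit{complete} if it reaches line~7. We fix a complete stage and put
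\[
\varphi(x)=f(x)-\ip\zeta x,\qquad v^k=x^k-x^{k-1},\qquad V=\sqrt{2E/L},\qquad r=TV .
\]
Then $\eta V^2=4E$ and $T=\lceil3LV/\delta\rceil$. Moreover,
\begin{equation}\label{small}
Mr^3\le E/12 .
\end{equation}
Indeed, if $3LV\ge\delta$, then $r\le6LV^2/\delta=12E/\delta$, and~\eqref{small} follows from $144^2ME^2\le\delta^3$. Otherwise $T=1$ and $r=V<\delta/(3L)$, so $Mr^3\le M\delta V^2/(3L)\le LV^2/24=E/12$.

The optimality condition for~\eqref{step} is
\begin{equation}\label{opt}
\xi^k:=-\nabla\varphi(y^k)-a^k\in\partial h(z^{k+1}),\qquad\text{where }a^k:=\eta(v^{k+1}-v^k).
\end{equation}
It is convenient to lift the iterates to ${\rm epi}\,h$. Let $Z^k=(z^k,h(z^k))$ and
\[
X^{-1}=X^0=(u,h(u)),\qquad X^{k+1}=(1-\theta)X^k+\theta Z^{k+1},\qquad Y^k=\tfrac32X^k-\tfrac12X^{k-1}.
\]
We write $X^k=(x^k,t_k)$ and $Y^k=(y^k,s_k)$. By convexity and the analogue of~\eqref{yfeas}, these points belong to ${\rm epi}\,h$. By~\eqref{opt}, the affine functions
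\[
\ell_k(x,t):=t-h(z^{k+1})-\ip{\xi^k}{x-z^{k+1}}\qquad(0\le k<T)
\]
are nonnegative on ${\rm epi}\,h$. Put $\sigma_k=\ell_k(X^k)\ge0$ and
\[
\Psi(x,t)=\varphi(x)+t-\varphi(u)-h(u).
\]
For $x\in C$ we have
\begin{equation}\label{major}
F(x)-F(u)=\Psi(x,h(x))-\big[g(x)-g(u)-\ip\zeta{x-u}\big],
\end{equation}
and the bracket is nonnegative. Since the test in line~5 always fails in a complete stage, it follows that
\begin{equation}\label{floor}
\Psi(X^k)>-E\qquad(0\le k\le T).
\end{equation}

\begin{lemma}\label{energy}
In a complete stage, $\|v^k\|\le V$ and $\Psi(X^k)\le E/2$ for $0\le k\le T$, and $\sum_{k<T}\sigma_k\le3TE$.
\end{lemma}

\begin{proof}
Let $H=\nabla^2f(u)$ and $B=\eta I-\frac12H$, so that $B\succeq\frac32LI$. We prove by induction that
\begin{equation}\label{ind}
\Psi(X^k)+\frac12\ip{Bv^k}{v^k}+\theta\sum_{j<k}\sigma_j\le\frac{kE}{2T}\qquad(0\le k\le T).
\end{equation}
Together with~\eqref{floor}, this gives $\frac34L\|v^k\|^2\le\frac32E$, that is, $\|v^k\|\le V$. It gives the other two assertions as well.

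For $k=0$ both sides of~\eqref{ind} vanish. Suppose that~\eqref{ind} holds up to some $k<T$. By the definition of $\sigma_k$,
\[
t_{k+1}-t_k=\theta\big(h(z^{k+1})-t_k\big)=\ip{\xi^k}{v^{k+1}}-\theta\sigma_k .
\]
Hence~\eqref{opt} yields
\begin{equation}\label{balance}
\Psi(X^{k+1})-\Psi(X^k)+\theta\sigma_k=R_k-\eta\ip{v^{k+1}-v^k}{v^{k+1}},
\end{equation}
where
\[
R_k:=\varphi(x^{k+1})-\varphi(x^k)-\ip{\nabla\varphi(y^k)}{v^{k+1}}=\int_0^1\big\langle H_s\big(sv^{k+1}-\tfrac12v^k\big),v^{k+1}\big\rangle\,ds .
\]
Here $H_s$ is the mean of $\nabla^2f$ over the segment from $y^k$ to $x^k+sv^{k+1}$, which lies in $C$.

Since $\|H_s\|\le L$, we have $R_k\le\frac L2(\|v^{k+1}\|+\|v^k\|)\|v^{k+1}\|$. So
\[
\Psi(X^{k+1})\le\frac E2+\frac L2\|v^{k+1}\|\big(5V-3\|v^{k+1}\|\big).
\]
If $\|v^{k+1}\|\ge2V$, the right-hand side is at most $E/2-LV^2=-3E/2$, contrary to~\eqref{floor}. Thus $\|v^{k+1}\|<2V$.

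The above segments therefore lie within distance $(k+2)V\le2r$ of $u$, and $\|H_s-H\|\le2Mr$. Using~\eqref{small}, we obtain
\[
R_k-\tfrac12\ip{H(v^{k+1}-v^k)}{v^{k+1}}\le6MrV^2=\frac{6Mr^3}{T^2}\le\frac E{2T}.
\]
Consequently, the right-hand side of~\eqref{balance} is at most
\[
\frac E{2T}-\ip{B(v^{k+1}-v^k)}{v^{k+1}}\le\frac E{2T}+\frac12\ip{Bv^k}{v^k}-\frac12\ip{Bv^{k+1}}{v^{k+1}} .
\]
This proves~\eqref{ind} for $k+1$.
\end{proof}

Lemma~\ref{energy} says that, on average, the multiplier $\xi^k$ is almost complementary to the iterate with the same index. To pass to $\bar x$ we need this for all pairs of indices. The contraction takes care of the iterates computed before $\xi^k$, and~\eqref{trap} transfers the estimate to those computed after it.

\begin{lemma}\label{average}
In a complete stage, let $\bar\xi=\frac1T\sum_{k<T}\xi^k$. Then the following assertions hold.
\begin{itemize}
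\item[{\rm (a)}] $\|\nabla f(\bar x)+\bar\xi-\zeta\|\le\delta$.
\item[{\rm (b)}] $\bar\xi\in\partial_{39E}\,h(\bar x)$.
\item[{\rm (c)}] $\Psi(\bar x,h(\bar x))\le28E$.
\end{itemize}
\end{lemma}

\begin{proof}
The indices $k,l$ below range over $\{0,\dots,T-1\}$. By Lemma~\ref{energy},
\begin{equation}\label{spread}
\|y^l-y^k\|\le(|l-k|+1)V\le r,\qquad\text{hence}\qquad\|y^k-\bar x\|\le r .
\end{equation}

(a) We have $\sum_ka^k=\eta v^T$. Also, \eqref{small} gives $Mr^2\le LV/(24T)$. By~\eqref{opt} and~\eqref{jensen},
\[
\|\nabla\varphi(\bar x)+\bar\xi\|\le\frac{Mr^2}2+\frac{2LV}T\le\frac{3LV}T\le\delta .
\]

(b) Put $S_{kl}=\ell_k(Y^l)\ge0$ and $\bar S=T^{-2}\sum_{k,l}S_{kl}$. Let $\bar\ell$ be the mean of the functions $\ell_k$, and let $\bar Y=(\bar x,\bar s)$ be the mean of the points $Y^l$. The function $x\mapsto\bar\ell(x,h(x))$ is nonnegative on $C$ and differs from $h(x)-\ip{\bar\xi}x$ by a constant. Its value at $\bar x$ is at most $\bar\ell(\bar Y)=\bar S$. Therefore $\bar\xi\in\partial_{\bar S}h(\bar x)$, and it suffices to prove that $\bar S\le39E$.

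First, let $l\le k$. Since $\ell_k(Z^{j+1})\ge0$, we have $\ell_k(X^{j+1})\ge(1-\theta)\ell_k(X^j)$ for $0\le j<T$. As $(1-\theta)^T\ge\frac12$, it follows that
\begin{equation}\label{lower}
S_{kl}\le\tfrac32\ell_k(X^l)\le3\sigma_k\qquad(l\le k).
\end{equation}

Next, let $k<l$. Adding the identities
\[
S_{kl}-S_{kk}=s_l-s_k-\ip{\xi^k}{y^l-y^k},\qquad S_{ll}-S_{lk}=s_l-s_k-\ip{\xi^l}{y^l-y^k},
\]
and using~\eqref{opt}, \eqref{trap}, and~\eqref{spread}, we get
\begin{equation}\label{swap}
S_{kl}+S_{ll}\le S_{kk}+S_{lk}+2\big(\Psi(Y^l)-\Psi(Y^k)\big)+\frac{Mr^3}6+\ip{a^k+a^l}{y^l-y^k}.
\end{equation}
Expanding $\varphi$ at $x^k$ shows that
\[
\big|\Psi(Y^k)-\tfrac32\Psi(X^k)+\tfrac12\Psi(X^{k-1})\big|\le\tfrac38LV^2=\tfrac34E .
\]
With~\eqref{floor} and Lemma~\ref{energy}, this gives, for every $k$,
\begin{equation}\label{Yval}
-\tfrac52E\le\Psi(Y^k)\le2E .
\end{equation}
Substituting~\eqref{small}, \eqref{lower}, and~\eqref{Yval} into~\eqref{swap} yields
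\begin{equation}\label{upper}
S_{kl}\le3\sigma_k+3\sigma_l+10E+\ip{a^k+a^l}{y^l-y^k}\qquad(k<l).
\end{equation}

To sum the last terms, write $y^l-y^k=\sum_{k\le j<l}(y^{j+1}-y^j)$ and recall that $v^0=0$. Then
\[
\sum_{k<l}\ip{a^k+a^l}{y^l-y^k}=\eta\sum_{j=0}^{T-2}\big\langle(T-1-j)v^{j+1}+(j+1)(v^T-v^{j+1}),\,y^{j+1}-y^j\big\rangle .
\]
This is at most $\eta T\cdot2TV\cdot2V=16T^2E$. Summing~\eqref{lower} and~\eqref{upper}, we conclude that
\[
T^2\bar S\le6T\sum_k\sigma_k+5T^2E+16T^2E\le39T^2E .
\]

(c) Apply~\eqref{trap} to $y^k$ and $\bar x$ and take the mean over $k$. The terms containing $\nabla\varphi(\bar x)$ cancel, so~\eqref{opt} gives
\[
\Psi(\bar Y)-\frac1T\sum_k\Psi(Y^k)\le\frac1{2T}\sum_k\ip{\xi^k+a^k}{y^k-\bar x}+\frac{Mr^3}{12}.
\]
Here $\sum_k\ip{\xi^k}{y^k-\bar x}=\sum_k\big(\ell_k(\bar Y)-\ell_k(Y^k)\big)\le T\bar S\le39TE$. Summation by parts shows that
\[
\sum_k\ip{a^k}{y^k-\bar x}=\eta\ip{v^T}{y^{T-1}-\bar x}-\eta\sum_{j=0}^{T-2}\ip{v^{j+1}}{y^{j+1}-y^j}\le3\eta TV^2=12TE .
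\]
By~\eqref{small} and~\eqref{Yval}, $\Psi(\bar x,h(\bar x))\le\Psi(\bar Y)\le2E+\frac{51}2E+\frac1{144}E\le28E$.
\end{proof}

\section{Complexity Theorems}\label{Sect_4}

We begin with the upper bound.

\begin{theorem}\label{thm1}
Suppose that {\rm (A1)--(A3)} hold, $\delta,\varepsilon>0$, and $8M\delta\le L^2$. Then \textbf{CInDCA} returns a $(\delta,\varepsilon)$-critical point of~\eqref{P} after at most $(1+\Delta/E)T$ iterations, with $E$ and $T$ given by~\eqref{param}. If $\delta^2/L\le\varepsilon\le\Delta$, this number does not exceed an absolute constant times the quantity $\mathcal N$ in~\eqref{rate}.
\end{theorem}

\begin{proof}
Each return to line~2 lowers $F(u)$ by at least $E$. So there are at most $1+\Delta/E$ stages, each with at most $T$ iterations.

The last stage is complete and has $F(\bar x)>F(u)-E$. By~\eqref{major} and Lemma~\ref{average}(c),
\[
g(\bar x)-g(u)-\ip\zeta{\bar x-u}\le29E .
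\]
Hence $g(x)\ge g(u)+\ip\zeta{x-u}\ge g(\bar x)+\ip\zeta{x-\bar x}-29E$ for all $x$. Since $40E\le\varepsilon$, we have $\zeta\in\partial_\varepsilon g(\bar x)$. Assertions (a) and (b) of Lemma~\ref{average} now show that $\bar x$ is $(\delta,\varepsilon)$-critical.

If $\delta^2/L\le\varepsilon\le\Delta$, then $\delta^2/(51L)\le E\le\Delta$. Thus $(1+\Delta/E)T=O\big(\Delta\sqrt L/(\delta\sqrt E)\big)=O(\mathcal N)$.
\end{proof}

For the lower bound we take $g=0$, $h=\chi_C$, and $u^0=0$, where $C$ is a compact box. A \textit{randomized first-order method} receives $n$, $C$, the numbers $L,M,\Delta,\delta,\varepsilon$, and a random seed. A \textit{query} at any point $x\in\R^n$ returns $f(x)$ and $\nabla f(x)$. The query points and the output may be arbitrary measurable functions of the input and the previous answers. Projections and all other computations are free.

\begin{theorem}\label{thm2}
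Let $L,\Delta,\delta>0$ and $\varepsilon\ge0$. Consider either of the following cases:
\begin{itemize}
\item[{\rm (a)}] $M\ge0$, and $\alpha:=\max\{32\varepsilon,\,2000\,\delta^2/L\}$;
\item[{\rm (b)}] $M>0$, $M\delta\le L^2$, $M\varepsilon\le L\delta$, and $\alpha:=2000\,\delta^{3/2}M^{-1/2}$.
\end{itemize}
Suppose that $\Delta\ge14\alpha$, and let a randomized first-order method make fewer than
\[
\frac{\Delta\sqrt L}{344\,\delta\sqrt\alpha}
\]
queries. Then there exist a dimension $n$, a compact box $C\subset\R^n$ containing $0$, and a polynomial $f$ satisfying {\rm (A2)} and {\rm (A3)}, for which the output is $(\delta,\varepsilon)$-critical with probability less than $1/2$. The degree of $f$ is at most two in case {\rm (a)} and at most three in case {\rm (b)}.
\end{theorem}

\begin{proof}
The notation of this proof is independent of Section~\ref{Sect_3}. We construct a normalized random problem and rescale it at the end. Put
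\[
T=\Big\lfloor\frac{\sqrt{\alpha L}}{43\delta}\Big\rfloor,\qquad N=\Big\lfloor\frac{\Delta/\alpha-5}2\Big\rfloor,\qquad p=NT .
\]
In both cases $\alpha\ge2000\,\delta^2/L$. So $T\ge1$ and $T\ge\sqrt{\alpha L}/(86\delta)$. Also $N\ge\Delta/(4\alpha)$. Hence the method makes fewer than $p$ queries.

Let $(\kappa,R)=(0,1)$ in case (a) and $(\kappa,R)=(1,T^2)$ in case (b). For $u=(u_0,\dots,u_p)$, define
\[
\psi(u)=-u_0+\frac T2\sum_{j=1}^p(u_j-u_{j-1})^2+\sum_{i=0}^NW(u_{iT}),\qquad W(y):=-y^2+\frac\kappa3y^3 .
\]
The multiples of $T$ will be called \textit{nodes}. Put $\omega_j=T$ if $j$ is a node, and $\omega_j=\sqrt T$ otherwise. For a large integer $d$, let $n=(p+1)d$ and
\[
C=\prod_{j=0}^p[0,\omega_jR]^d .
\]
In each block $j$ choose a coordinate vector $e^j$ uniformly at random, independently for different $j$. For $x\in\R^n$ put
\[
u_j(x)=\frac{\ip{e^j}x}{\omega_j},\qquad w(x)=x-\sum_{j=0}^p\ip{e^j}x\,e^j,\qquad f_0(x)=\psi(u(x))+\frac12\|w(x)\|^2 .
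\]
The constants
\[
K=TR\sqrt{p+1},\qquad\mu=\frac1{100K^2},\qquad\nu=\frac\mu{64TR}
\]
do not depend on $d$. Let $G_2\in(\R^n)^{\otimes2}$ and $G_3\in(\R^n)^{\otimes3}$ have independent standard Gaussian entries, independent of the vectors $e^j$. Our function is $f=f_0+\pi$, where
\[
\pi(x)=\frac\nu{\sqrt n}\ip{G_2}{x\otimes x}+\frac{\kappa\nu}n\ip{G_3}{x\otimes x\otimes x}.
\]

Let $\mathcal G$ be the event that the multilinear forms $G_2$ and $G_3$ are bounded by $8\sqrt n$ on unit vectors. The unit sphere has a $\frac16$-net with at most $13^n$ points, and the norm of either form is at most twice its maximum absolute value on the net. Hence $\mathbb P(\mathcal G)\ge1-4\cdot13^{3n}\exp(-8n)$, which tends to $1$ as $d\to\infty$.

\smallskip
{\sc Claim 1.} \textit{On $\mathcal G$, for large $d$, the Hessian of $f$ is bounded by $7$ and is $3\kappa T^{-3}$-Lipschitz on $C$, and $f(0)-\min_Cf\le2N+5$.}

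\smallskip
For $x\in C$ we have $\|x\|\le TR\sqrt n$, so $\|\nabla^2\pi(x)\|\le16\nu+48\nu TR\le\mu$. As $0\in C$, it follows that
\begin{equation}\label{noise}
\|\nabla\pi(x)\|\le\mu\|x\|,\qquad|\pi(x)|\le\frac\mu2\|x\|^2,\qquad\text{where }\|x\|^2\le K^2+\|w(x)\|^2 .
\end{equation}
Since $\omega_j^2\ge T$, the first sum in $\psi$ contributes at most $4$ to $\|\nabla^2f_0\|$. The second sum contributes the diagonal entries $(2\kappa u_{iT}-2)/T^2\in[-2,2]$. The term $\frac12\|w\|^2$ involves only the other coordinates. Thus $\|\nabla^2f\|\le6+\mu\le7$.

The Lipschitz constants of $\nabla^2f_0$ and $\nabla^2\pi$ are at most $2\kappa T^{-3}$ and $48\kappa\nu/\sqrt n$, respectively. Finally, $W(y)\ge-2$ and $W(y)-y\ge-4$ on $[0,R]$. So $\psi(u(x))\ge-2N-4$ on $C$, and~\eqref{noise} gives $f\ge-2N-5$ there, while $f(0)=0$.

\smallskip
{\sc Claim 2.} \textit{On $\mathcal G$, every $\big(\frac1{16T},\frac R{32}\big)$-critical point $x$ satisfies $\|x\|\le2K$ and $u_p(x)>\frac12$.}

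\smallskip
Write $u=u(x)$ and $w=w(x)$. For $u'\in[0,R]^{p+1}$, let $x'=\sum_j\omega_ju'_je^j\in C$. Then $\|x-x'\|^2\le K^2+\|w\|^2$, so~\eqref{noise} gives $|\ip{\nabla\pi(x)}{x-x'}|\le0.01(1+\|w\|^2)$. With the norm $\|v\|_\omega=(\sum_j\omega_j^2v_j^2)^{1/2}$, inequality~\eqref{test} implies that
\begin{equation}\label{test2}
\ip{\nabla\psi(u)}{u-u'}-\frac{\|u-u'\|_\omega}{16T}+0.99\|w\|^2-\frac{\|w\|}{16}\le\frac R{32}+0.01 .
\end{equation}
Taking $u'=u$ and using $K\ge R\ge1$, we find that $\|w\|\le K$. Hence $\|x\|\le2K$.

Suppose that $u_p\le\frac12$. Put $y_l=u_{lT}$, and let $i$ be the first index with $y_i\le\frac12$. Define $\tau_j=\max\{0,1-|j-iT|/T\}$ for $0\le j\le p$. A direct computation gives
\[
\ip{\nabla\psi(u)}\tau=\kappa y_i^2-\begin{cases}1+y_0+y_1&\text{if }i=0,\\ y_{i-1}+y_{i+1}&\text{if }0<i<N,\\ y_{N-1}+y_N&\text{if }i=N.\end{cases}
\]
All the $y_l$ are nonnegative, and $y_{i-1}>\frac12$ if $i>0$. Therefore $\ip{\nabla\psi(u)}\tau\le-\frac14$. Also $\|\tau\|_\omega\le2T$.

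On the one or two index intervals joining $iT$ to an adjacent node, let $\tilde u$ be the difference between $u$ and the linear interpolation of its values at the nodes. Put $\tilde u_j=0$ elsewhere. Since $\tilde u$ vanishes at all nodes,
\[
\ip{\nabla\psi(u)}{\tilde u}=T\sum_{j=1}^p(\tilde u_j-\tilde u_{j-1})^2=:\beta^2,\qquad\beta\ge0 .
\]
The Cauchy--Schwarz inequality on each interval gives $\sum_j\tilde u_j^2\le T^2\sum_j(\tilde u_j-\tilde u_{j-1})^2$. So $\|\tilde u\|_\omega\le T\beta$.

Take $u'=u-\tilde u+\frac R2\tau$. On the intervals in question, $u'$ is the linear interpolation of its values at the nodes, and $y_i+R/2\le R$. Hence $u'\in[0,R]^{p+1}$. The left-hand side of~\eqref{test2} is at least
\[
\beta^2+\frac R8-\frac{\beta+R}{16}+0.99\|w\|^2-\frac{\|w\|}{16}\ge\frac R{16}-0.002 .
\]
As $R\ge1$, this contradicts~\eqref{test2}. Claim~2 is proved.

\smallskip
We may assume that the method makes exactly $p-1$ queries $x^1,\dots,x^{p-1}$. Denote its output by $x^p$, and put $V_k={\rm span}\{x^1,\dots,x^k\}$.

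\smallskip
{\sc Claim 3.} \textit{$\|P_{V_p}e^p\|\to0$ in probability as $d\to\infty$.}

\smallskip
We work in the Euclidean space $(\R^n)^{\otimes2}\oplus(\R^n)^{\otimes3}$. In case (a), all tensors of order three are to be omitted. One can write
\[
f(x)=\frac12\|x\|^2-\frac{\ip{e^0}x}T+\frac\nu{\sqrt n}\ip{\Theta_2}{x\otimes x}+\frac\nu n\ip{\Theta_3}{x\otimes x\otimes x},
\]
where $\Theta=(\Theta_2,\Theta_3)=G+S^0+\dots+S^p$, $G=(G_2,G_3)$, and
\[
S^j=\Big(\sqrt n\,\big(c_j\,e^j\otimes e^j+c'_j\,e^j\otimes e^{j+1}\big),\ \ n\,c''_j\,e^j\otimes e^j\otimes e^j\Big).
\]
The numbers $c_j,c'_j,c''_j$ are deterministic and independent of $d$, and the term with $e^{p+1}$ is absent.

For $V=V_k$, define the subspace
\[
\mathcal U_k=(V\otimes\R^n+\R^n\otimes V)\oplus(V\otimes V\otimes\R^n+V\otimes\R^n\otimes V+\R^n\otimes V\otimes V).
\]
Put $\mathcal U_0=\{0\}$, $\Pi_k=P_{\mathcal U_k}-P_{\mathcal U_{k-1}}$, and $Y_k=\Pi_k\Theta$. The first $k$ answers are determined by the query points, $e^0$, and $P_{\mathcal U_k}\Theta$. So $x^k$ and $\Pi_k$ are functions of the seed, $e^0$, and $Y_1,\dots,Y_{k-1}$.

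Let $\mathcal F_k$ be the $\sigma$-algebra generated by the seed, all the vectors $e^j$, and $Y_1,\dots,Y_k$. Projections of a standard Gaussian vector onto orthogonal subspaces are independent. By induction, given $\mathcal F_{k-1}$, the component of $G$ in $\mathcal U_{k-1}^\perp$ is therefore standard Gaussian. Thus, given $\mathcal F_{k-1}$, the vector $Y_k$ is Gaussian with mean $\Pi_k(S^0+\dots+S^p)$ and covariance $\Pi_k$.

Let $\mathbb P'$ be the law of the auxiliary process which follows the same rules, but with $Y_k=\Pi_k(G+S^0+\dots+S^{k-1})$. In that process $V_k$ depends only on the seed, $G$, and $e^0,\dots,e^{k-1}$. Hence it is independent of $e^j$ for $j\ge k$. Put
\[
o_{jk}=\|P_{V_k}e^j\|,\qquad Z_k=d\sum_{j=k}^po_{jk}^2 .
\]
Since $\dim V_k\le k$, the $\mathbb P'$-expectation of $o_{jk}^2$ is at most $k/d$ for $j\ge k$. By Markov's inequality,
\begin{equation}\label{markov}
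\mathbb P'(Z_k>t)\le p^2/t\qquad(t>0,\ 1\le k\le p).
\end{equation}

Splitting each factor along $V_k$ and $V_k^\perp$, we see that
\[
\|P_{\mathcal U_k}(e^j\otimes e^l)\|\le o_{jk}+o_{lk},\qquad\|P_{\mathcal U_k}(e^j\otimes e^j\otimes e^j)\|\le2o_{jk}^2 .
\]
So the difference $m_k:=\Pi_k(S^k+\dots+S^p)$ of the two conditional means satisfies
\begin{equation}\label{shift}
\|m_k\|\le c\,(1+Z_k)
\end{equation}
with $c$ independent of $d$. On $\mathcal F_k$, the density of $\mathbb P$ with respect to $\mathbb P'$ is $\exp\Lambda_k$. Here $\Lambda_0=0$ and, under $\mathbb P$,
\[
\Lambda_k=\Lambda_{k-1}+\ip{m_k}{\Pi_kG}+\tfrac12\|m_k\|^2 .
\]

We show by induction that $Z_k$ and $\Lambda_k$ are bounded in $\mathbb P$-probability, uniformly in $d$. Suppose that this holds for $\Lambda_{k-1}$. As $Z_k$ is $\mathcal F_{k-1}$-measurable, \eqref{markov} gives
\[
\mathbb P(Z_k>t)\le\mathbb P(\Lambda_{k-1}>s)+\exp(s)\,p^2/t\qquad(s,t>0).
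\]
Choosing first $s$ and then $t$ large, we see that $Z_k$ is bounded in probability. By~\eqref{shift}, so is $\|m_k\|$. Given $\mathcal F_{k-1}$, the variable $\ip{m_k}{\Pi_kG}$ is centered Gaussian with variance $\|m_k\|^2$. Hence $\Lambda_k$ is bounded in probability too. For $k=p$ we obtain $o_{pp}^2=Z_p/d\to0$ in probability, as claimed.

\smallskip
If $\mathcal G$ occurs and $x^p$ is $\big(\frac1{16T},\frac R{32}\big)$-critical, then Claim~2 gives $\frac12<u_p(x^p)\le2Ko_{pp}$. By Claim~3, the probability of this event tends to zero, whereas $\mathbb P(\mathcal G)\to1$. So, for large $d$, there is a realization of $f$ in $\mathcal G$ for which $x^p$ is $\big(\frac1{16T},\frac R{32}\big)$-critical with probability less than $\frac12$ over the seed.

It remains to rescale. Put $\varrho=\sqrt{7\alpha/L}$ and consider $\hat f(x)=\alpha f(x/\varrho)$ on the box $\varrho C$. The given method, run on $\hat f$, is a method for $f$, and we apply the above argument to it.

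By Claim~1, $\|\nabla^2\hat f\|\le L$ on $\varrho C$, and the initial gap is at most $\alpha(2N+5)\le\Delta$. In case (a) the Hessian is constant. In case (b) we use $T\varrho\ge\alpha/(33\delta)$ to bound its Lipschitz constant by
\[
\frac{3\alpha}{(T\varrho)^3}\le\frac{3\cdot33^3\delta^3}{\alpha^2}\le M .
\]
If $x$ is $(\delta,\varepsilon)$-critical for $\hat f$, then $x/\varrho$ is $(\delta\varrho/\alpha,\varepsilon/\alpha)$-critical for $f$. We have $\delta\varrho/\alpha\le\sqrt7/(43T)\le1/(16T)$. The inequality $\varepsilon/\alpha\le R/32$ is clear in case (a). In case (b) it follows from
\[
\frac{\alpha T^2}{32}\ge\frac{\alpha^2L}{32\cdot86^2\delta^2}\ge\frac{L\delta}M\ge\varepsilon .
\]
Thus $\hat f$ and $\varrho C$ have all the required properties.
\end{proof}

The proof lets $d\to\infty$. So Theorem~\ref{thm2} limits the guarantees that hold in all dimensions, and it does not exclude faster methods in a fixed dimension. The two theorems together determine the dimension-free complexity.

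\begin{corollary}\label{cor}
Let $\delta,\varepsilon>0$ satisfy
\[
\delta^2/L\le\varepsilon\le\Delta/28000,\qquad8M\delta\le L^2,\qquad M\varepsilon\le L\delta .
\]
Consider the least number of evaluations of $(f,\nabla f)$ with which a randomized method can find, with probability at least $1/2$, a $(\delta,\varepsilon)$-critical point of every problem satisfying {\rm (A1)--(A3)}, in every dimension. This number lies between two positive absolute constants times $\mathcal N$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm1}. For the lower bound, apply Theorem~\ref{thm2}(a) if $\varepsilon\le\delta^{3/2}M^{-1/2}$, and Theorem~\ref{thm2}(b) otherwise. In both cases $\alpha\le2000\min\{\varepsilon,\delta^{3/2}M^{-1/2}\}$ and $14\alpha\le\Delta$.
\end{proof}

Now fix positive $L,M,\Delta$ and let $\varepsilon=\delta\to0$. Theorem~\ref{thm2}(b), applied with $\min\{M,L\}$ in place of $M$, shows that cubic polynomials on a box need order $\delta^{-7/4}$ queries. Theorem~\ref{thm1} attains this order. If instead $\varepsilon=o(\delta^{3/2})$, then Theorem~\ref{thm2}(a) excludes the rate $O(\delta^{-7/4})$. This justifies the consequences listed in Section~\ref{Sect_1}.

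We finish by comparing \textbf{CInDCA} with the algorithms of~\cite{CLTY}.

\begin{example}
Let $\delta^2/L\le\varepsilon\le\Delta/4$, and consider the IQP
\[
\min\Big\{-2\delta x_1+Lx_2x_3\ \Big|\ 0\le x_1\le\frac\Delta{2\delta},\ x_2\ge0,\ x_3\ge0\Big\}
\]
with starting point $0$. The eigenvalues of $Q$ are $0$ and $\pm L$, and the optimal value is $-\Delta$. Both \textbf{InDCA1} and \textbf{InDCA2} require $0\le2\gamma<\eta-L$, so $\eta-\gamma>L$. Formulas~\eqref{in1} and~\eqref{in2} both give $x_2^k=x_3^k=0$ and
\[
x_1^{k+1}=\min\Big\{\frac\Delta{2\delta},\ x_1^k+\frac{\gamma(x_1^k-x_1^{k-1})+2\delta}\eta\Big\}.
\]
By induction, $0\le x_1^{k+1}-x_1^k\le2\delta/(\eta-\gamma)\le2\delta/L$.

If $x^k$ is $(\delta,\varepsilon)$-critical, then~\eqref{test} with $x'=(\Delta/(2\delta),0,0)$ yields
\[
x_1^k\ge\frac\Delta{2\delta}-\frac\varepsilon\delta\ge\frac\Delta{4\delta}.
\]
Hence $k\ge L\Delta/(8\delta^2)$ for every admissible choice of $\eta$ and $\gamma$. By Theorem~\ref{thm1}, \textbf{CInDCA} needs only $O\big(\Delta\sqrt L/(\delta\sqrt\varepsilon)\big)$ iterations, on this IQP and on every other one with the same $L$ and $\Delta$.
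\end{example}

In this example the ratio $\gamma/\eta$ stays below $1/2$, while \textbf{CInDCA} uses the ratio $1$ together with a contraction. We leave the following question open: \textit{Can the projection step~\eqref{in1}, with $\gamma/\eta$ close to $1$ and with restarts and averaging, attain the order~\eqref{rate} without contracting the constraint set?}

\end{document}
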